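# Exact Control and Filtering Limitations of Linear Time-Varying Systems Without Exponential Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**—The unstable poles of a time-invariant plant fix Bode's integral, the channel power needed for stabilization, and the information rate of the Kalman filter under vanishing process noise. This paper determines these limits for discrete-time linear time-varying plants with bounded coefficients, without assuming dichotomy, invertibility, or ergodicity. For a plant with nondegenerate disturbances and a scalar Gaussian channel with feedback and bounded time-varying power limits, we give a necessary and sufficient condition for tracking with bounded mean-square error. A linear scheme that always sends the principal component of the error succeeds whenever any causal scheme does. This remains true when the plant and channel follow a stationary irreducible finite Markov chain known at both ends. A block-averaged volume growth rate is then shown to equal the least information rate needed for tracking, the regularized log-sensitivity of every uniformly exponentially stable linear loop, and the vanishing-noise information rate of every uniformly stabilizable and detectable filtering system. This rate can be positive when all Lyapunov exponents are negative.

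## I. Introduction

For a linear time-invariant (LTI) plant, several performance limits reduce to one number, the sum $\sum_j\log^+|\lambda_j|$ over its poles. This sum is the value of Bode's sensitivity integral [1], [2]. It governs optimal filtering under vanishing process noise [3], and it is the critical capacity for stabilization over digital and Gaussian channels [4], [5]. Information theory explains these coincidences, since the sum is the rate at which the plant generates uncertainty [6].

A linear time-varying (LTV) plant has no poles. Iglesias [7] obtained an LTV Bode's integral under an *exponential dichotomy*, a uniform splitting into stable and antistable parts. Under the same hypothesis, Wan, Li, Hovakimyan, and Voulgaris [8] identified this integral with the total information rates of control and filtering systems; see [9] for continuous time. The hypothesis is restrictive. It already fails for a scalar plant that switches randomly between a stable and an unstable mode.

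Other work replaces the dichotomy by statistical regularity or by a worst-case analysis. Riccati equations with ergodic coefficients are treated in [10], and their relation to Lyapunov exponents in [11]–[13]. Worst-case volume growth gives the critical rate of a constant-rate digital link [14], [15]. For LTI vector plants, time sharing attains the capacity of a fixed Gaussian channel [16]. When the channel varies randomly, the necessary and the sufficient conditions in [17], [18] agree only in special cases, including two-dimensional plants in [18].

In this paper, we determine the limits for every bounded sequence of state matrices. The contributions are as follows.

(C1) For a plant with nondegenerate disturbances, we characterize the bounded power profiles of a scalar Gaussian feedback channel that permit bounded mean-square error (Theorem 3.3). The condition is necessary for all causal schemes and sufficient for one explicit linear scheme, with no gap at the boundary. The same method gives the exact condition, in every dimension, for plants and channels driven by a finite Markov chain known at both ends (Theorem 3.5).

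(C2) We define a time-varying Bode's integral $\mathscr B$. It is the least total information rate needed for tracking, and two companion quantities give the least average and peak powers (Theorem 3.4). Every uniformly exponentially stable linear loop obeys a sensitivity conservation law with value $\mathscr B$ (Theorem 3.6).

(C3) Under uniform stabilizability and detectability, the filtering information rate tends to $\mathscr B$ as the process noise vanishes. This holds for Gaussian noise and for a broad class of non-Gaussian noises (Theorems 2.4 and 4.1). For Gaussian noise, we also find the lowest prediction error attainable with a scalar sensor (Theorem 4.3). The limit can differ from the noise-free rate (Example 4.2), so the interchange of limits asserted in [8, Theorem 4.4] fails in general.

Several ingredients have precedents. Averaging growth over long blocks goes back to the central and auxiliary exponents of Vinograd and Millionshchikov [19], [20]. Our converse adapts the entropy-power recursion of [4]. Our scheme is linear feedback coding [21] with a matrix form of the rule "serve the mode that is furthest behind," which appears in [18] and in queueing theory [22].

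Section II defines $\mathscr B$ and proves the basic information inequalities. Sections III and IV treat control and filtering, respectively, and Section V concludes.

*Notations:* Logarithms are natural, and $X_0^n=(X_0,\dots,X_n)$. The singular values of $M$ are $\mu_1(M)\ge\mu_2(M)\ge\cdots$, extended by zeros. We set
$$\omega_k(M)=\prod_{j\le k}\mu_j(M),\qquad g(M)=\sum_j\log^+\mu_j(M)=\max_{k\ge0}\log\omega_k(M).$$
Since $\omega_k(M)$ is the norm of the exterior power $\wedge^kM$, it is submultiplicative, and $g$ is subadditive over products. The upper time average of a sequence is $\langle a_i\rangle=\limsup_n n^{-1}\sum_{i<n}a_i$. The constant $C$ may change from line to line. UES means uniformly exponentially stable.

## II. Preliminaries and Problem Formulation

### A. Information Theory

For $X\in\mathbb R^k$, let $\mathsf N(X|E)=(2\pi\mathrm e)^{-1}\exp(2h(X|E)/k)$ be the conditional entropy power. If $D$ is independent of $(X,E)$, the maximum entropy property and the entropy power inequality [23], combined with Jensen's inequality, give
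$$k\,\mathsf N(X|E)\le\mathbb E|X-\hat X(E)|^2,\qquad \mathsf N(X+D|E)\ge\mathsf N(X|E)+\mathsf N(D). \tag{1}$$
If $X$ has covariance $P$ and $V\sim\mathcal N(0,I)$ is independent of $X$, then
$$I(X;MX+V)\le\tfrac12\log\det(I+MPM^\top)\le\tfrac12\operatorname{tr}(MPM^\top), \tag{2}$$
with equality in the first step for Gaussian $X$. Information rates, written $\bar I$, are limits superior of information per time step.

### B. Instability of Time-Varying Plants

Let $A_i\in\mathbb R^{d\times d}$, $i\ge0$, and $\Phi(n,m)=A_{n-1}\cdots A_m$, with $\Phi(n,n)=I$. We assume the following throughout.

**(A1)** The matrices $A_i$ and all input, output, and gain matrices of the models are bounded uniformly in $i$.

Put $\bar g=\sup_i g(A_i)$. A *cost* is a convex nondecreasing function $c:[0,\infty)\to[0,\infty)$.

**Definition 2.1.** Let $b_T(i)=g(\Phi(i+T,i))/T\in[0,\bar g]$. For a cost $c$, define
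$$\mathscr B_c=\lim_{T\to\infty}\langle c(b_T(i))\rangle,\qquad \mathscr B_\infty=\lim_{T\to\infty}\sup_i b_T(i).$$
We write $\mathscr B$ for $\mathscr B_c$ when $c(r)=r$, and $\mathscr P$ for $\mathscr B_c$ when $c(r)=\mathrm e^{2r}-1$.

**Lemma 2.2.**

(a) *For $m\le n$ and $S\ge1$, $g(\Phi(n,m))\le\sum_{i=m}^{n-1}b_S(i)+2S\bar g$.*

(b) *The limits in Definition 2.1 exist.*

(c) *If $\iota_i\ge0$ and $g(\Phi(i+T,i))\le\sum_{t=i}^{i+T-1}\iota_t+C$ for all $i,T$, then $\langle c(\iota_i)\rangle\ge\mathscr B_c$ and $\sup_i\iota_i\ge\mathscr B_\infty$.*

**Proof.** Split $[m,n)$ into blocks of length $S$ that start in a fixed residue class modulo $S$, with at most $2S$ steps left over. Apply subadditivity and average over the $S$ classes to get (a).

By (a), $b_T(i)\le T^{-1}\sum_{t=i}^{i+T-1}b_S(t)+2S\bar g/T$. Since $c$ is convex and locally Lipschitz, $\langle c(b_T)\rangle\le\langle c(b_S)\rangle+O(S/T)$. Hence the first limit exists and equals the infimum over $S$. The same argument applies to the supremum. Repeating it with $\iota_t$ in place of $b_S(t)$ proves (c). ∎

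**Remark 2.3.** The quantity $\mathscr B$ takes a familiar form in four cases.

1. For an LTI plant, $\mathscr B=\mathscr B_\infty=\sum_j\log^+|\lambda_j(A)|$, by Gelfand's formula for $\wedge^kA$.
2. Under a dichotomy with antistable part $A_u$, we have $g(\Phi(n,m))=\sum_{i=m}^{n-1}\log|\det A_u(i)|+O(1)$. Thus $\mathscr B=\langle\log|\det A_u(i)|\rangle$, the value in [7], [8].
3. For stationary ergodic $A_i$, the additive and subadditive ergodic theorems show that $\mathscr B$ is almost surely the sum of the positive Lyapunov exponents.
4. If $A_{i+1}-A_i\to0$, then $\mathscr B=\langle\sum_j\log^+|\lambda_j(A_i)|\rangle$, even when poles cross the unit circle. Indeed, $g(A^T)/T$ decreases along $T=2^l$ to a continuous function of $A$, so Dini's theorem makes the convergence uniform on compact sets.

### C. Discrete-Time Gaussian Channel

Consider an LTV plant whose output is sent through a Gaussian channel:
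$$X_{i+1}=A_iX_i+\varepsilon B_iW_i,\qquad Y_i=Z_i+V_i,\qquad Z_i=H_iX_i\in\mathbb R^s. \tag{3}$$
Here $0<\varepsilon\le1$, the vectors $W_i,V_i$ are standard Gaussian, and $X_0$ is Gaussian with any covariance, possibly zero. All of them are independent. We impose the following condition.

**(A2)** There are bounded gains $K_i,L_i$ such that $A_i+B_iK_i$ and $A_i+L_iH_i$ are UES.

Let $P_i$ be the covariance of $X_i$ given $Y_0^{i-1}$, and put
$$\iota_i=\tfrac12\log\det(I+H_iP_iH_i^\top),\qquad v_i=\tfrac12\log\det(I+P_i/\varepsilon).$$
The total information rate is $\bar I_\varepsilon:=\bar I(Y;W,X_0)=\langle\iota_i\rangle$.

On a window $[i,i+T)$, drive $x_{t+1}=A_tx_t+B_tw_t$ from the state $x$ with the stacked input $w$. We write the stacked output as $\mathcal Ox+\mathcal Tw$ and the terminal state as $\Phi x+\mathcal Gw$, where $\Phi=\Phi(i+T,i)$. By (A1), these matrices have Frobenius norms at most $C^T$.

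**Theorem 2.4.** *Under (A1) and (A2), there is a constant $C$, independent of $i,T,\varepsilon$, such that*
$$g(\Phi)-d\log\tfrac1\varepsilon-C\ \le\ \sum_{t=i}^{i+T-1}\iota_t\ \le\ g(\Phi)+v_i-v_{i+T}+C^T\varepsilon. \tag{4}$$
*Consequently, $\mathscr B\le\bar I_\varepsilon\le\langle b_T\rangle+C^T\varepsilon$ for every $T$, and $\lim_{\varepsilon\to0}\bar I_\varepsilon=\mathscr B$.*

**Proof.** Condition on $Y_0^{i-1}$ and subtract the conditional means. The observations in the window become $y=\mathcal Ox+\varepsilon\mathcal Tw+V$, where $x\sim\mathcal N(0,P_i)$, and $\sum_t\iota_t=I(x,w;y)$.

For the upper bound, introduce the auxiliary observation $y'=\varepsilon^{-1/2}(\Phi x+\varepsilon\mathcal Gw)+V'$ with independent standard Gaussian $V'$. Let $M$ be the matrix obtained by stacking $\sqrt\varepsilon\,\mathcal O$ on $\Phi$. Then
$$\begin{aligned}
\sum_t\iota_t+v_{i+T}&\overset{(a)}=I(x,w;y,y')\overset{(b)}\le I(x;y,y'|w)+I(w;y,y'|x)\\
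&\overset{(c)}\le\tfrac12\log\det\big(I+M(P_i/\varepsilon)M^\top\big)+C^T\varepsilon\overset{(d)}\le v_i+g(M)+C^T\varepsilon .
\end{aligned}$$
Step (a) is the chain rule, (b) uses the independence of $x$ and $w$, and (c) follows from (2). Step (d) uses, for $Q\succeq0$,
$$\det(I+MQM^\top)=\sum_k\operatorname{tr}\wedge^k(MQM^\top)\le\mathrm e^{2g(M)}\det(I+Q).$$
Since $\mu_j(M)^2\le\mu_j(\Phi)^2+\varepsilon\|\mathcal O\|^2$, we have $g(M)\le g(\Phi)+C^T\varepsilon$. This proves the upper bound.

For the lower bound, start the loop $w_t=K_tx_t$ from $x$. Its input $\mathcal Kx$ and output $\mathcal R_1x$ have norms at most $C|x|$, uniformly in $T$. Hence $\mathcal O=\mathcal R_1-\mathcal T\mathcal K$.

The free motion satisfies $x_{t+1}=(A_t+L_tH_t)x_t-L_tH_tx_t$. Therefore $\Phi=\mathcal R_2-\mathcal L\mathcal O$, with $\mathcal R_2$ and $\mathcal L$ also bounded uniformly. Combining the two identities gives $\Phi=\mathcal L\mathcal T\mathcal K+(\mathcal R_2-\mathcal L\mathcal R_1)$. Thus $\mu_j(\Phi)\le C\mu_j(\mathcal T)+C$, and
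$$g(\Phi)\le\sum_{j\le d}\log^+\!\big(\varepsilon\mu_j(\mathcal T)\big)+d\log\tfrac1\varepsilon+C. \tag{5}$$
The sum in (5) is at most $\frac12\log\det(I+\varepsilon^2\mathcal T\mathcal T^\top)=I(w;y|x)\le I(x,w;y)$. This proves (4).

Lemma 2.2(c) now gives $\bar I_\varepsilon\ge\mathscr B$. Sum the upper bound in (4) over $i<n$. The nonnegative terms $v_i$ telescope, so division by $nT$ gives $\bar I_\varepsilon\le\langle b_T\rangle+C^T\varepsilon$. Let $\varepsilon\to0$ and then $T\to\infty$. ∎

The two bounds in (4) act on different time scales. The upper bound is useful for $T\ll\log(1/\varepsilon)$ and the lower bound for $T\gg\log(1/\varepsilon)$. Contraction that occurred much more than $\log(1/\varepsilon)$ steps earlier cannot offset present expansion, because the process noise has restored the uncertainty in the meantime.

## III. Discrete-Time Control Trade-offs

### A. General LTV Plants and Power Profiles

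Consider the following plant and scalar feedback channel:
$$X_{i+1}=A_iX_i+B_iU_i+D_i,\quad X_0=D_{-1},\qquad E_i=Z_i+W_i. \tag{6}$$
A *scheme* consists of measurable maps that produce the channel input $Z_i$ from $(X_0^i,E_0^{i-1})$, and the control $U_i$ and estimate $\hat X_{i+1}$ from $E_0^i$. We take $\hat X_0=0$ and require $\mathbb EZ_i^2<\infty$. The maps may be nonlinear and may use the entire coefficient sequence.

**(A3)** The variables $D_i$ and $W_i\sim\mathcal N(0,1)$ are mutually independent. Each $D_i$ has mean zero and covariance $I$, and $\inf_ih(D_i)>-\infty$.

A scheme *tracks* the plant if $\sup_i\mathbb E|X_i-\hat X_i|^2<\infty$. Mean-square stabilization implies tracking, with $\hat X_i=0$. Conversely, if $A_i+B_iK_i$ is UES, a scheme that tracks while applying $U_i=K_i\hat X_i$ stabilizes the plant.

In this section, let
$$\iota_i=h(E_i|E_0^{i-1})-h(W_i)\le\tfrac12\log(1+\mathbb EZ_i^2),$$
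so that $\bar I(E;D)=\langle\iota_i\rangle$. For a sequence of rates $r_i\ge0$ and $k=1,\dots,d$, define
$$\xi_k(n,m)=\Big[\omega_k(\Phi(n,m))\exp\Big(-\sum_{i=m}^{n-1}r_i\Big)\Big]^{2/k}. \tag{7}$$
These numbers satisfy $\xi_k(n,m)\le\xi_k(n,l)\,\xi_k(l,m)$ for $m\le l\le n$.

**Lemma 3.1.** *Under (A3), there is $c_0>0$, depending only on $d$ and $\inf_ih(D_i)$, such that every scheme with $\iota_i\le r_i$ for all $i$ satisfies*
$$\mathbb E|X_n-\hat X_n|^2\ge c_0\sum_{m=0}^n\xi_k(n,m),\qquad k=1,\dots,d. \tag{8}$$

**Proof.** If $F$ has $k$ orthonormal rows, then $h(FD_i)\ge h(D_i)-\frac{d-k}2\log2\pi\mathrm e$. Hence there is $\nu>0$ such that $\mathsf N(FD_i)\ge\nu\det(FF^\top)^{1/k}$ for every $k\times d$ matrix $F$ of rank $k$.

Now let $F$ select $k$ coordinates, and put $F_i=F\Phi(n,i)$. The indices for which $F_i$ has rank $k$ form an interval $[m_0,n]$. On this interval, set $N_i=\mathsf N(F_iX_i|E_0^{i-1})$. We have
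$$F_{i+1}X_{i+1}=F_iX_i+F_{i+1}B_iU_i+F_{i+1}D_i,$$
where $U_i$ is a function of $E_0^i$. Moreover, $I(F_iX_i;E_i|E_0^{i-1})\le\iota_i\le r_i$. Therefore (1) gives
$$N_{i+1}\ge\mathrm e^{-2r_i/k}N_i+\nu\det(F_{i+1}F_{i+1}^\top)^{1/k},\qquad N_{m_0}\ge\nu\det(F_{m_0}F_{m_0}^\top)^{1/k}.$$
Iterating and using (1) again, we obtain
$$\mathbb E|X_n-\hat X_n|^2\ge\nu\sum_{m=0}^n\exp\Big(-\frac2k\sum_{i=m}^{n-1}r_i\Big)\det(F_mF_m^\top)^{1/k},$$
where the terms with $m<m_0$ vanish.

Sum this inequality over the $\binom dk$ choices of $F$. The determinants are the principal minors of $\Phi(n,m)\Phi(n,m)^\top$, and their sum is at least $\omega_k(\Phi(n,m))^2$. Subadditivity of $t\mapsto t^{1/k}$ yields (8). ∎

Next, fix bounded power limits $\rho_i\ge0$ and take $r_i=\frac12\log(1+\rho_i)$. Starting from $P_0=I$, let $u_i$ be a unit eigenvector of $P_i$ for its largest eigenvalue. The *principal-component scheme* is
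$$\begin{aligned}
&H_i=\sqrt{\rho_i/\mu_1(P_i)}\;u_i^\top,\qquad Z_i=H_i(X_i-\hat X_i),\\
&\hat X_{i+1}=A_i\Big(\hat X_i+\frac{P_iH_i^\top E_i}{1+\rho_i}\Big)+B_iU_i,\\
&P_{i+1}=A_i\Big(P_i-\frac{\rho_i}{1+\rho_i}\,\mu_1(P_i)\,u_iu_i^\top\Big)A_i^\top+I .
\end{aligned} \tag{9}$$
For any choice of the controls, $P_i\succeq I$ is the covariance of $X_i-\hat X_i$, and $\mathbb EZ_i^2=\rho_i$. The scheme uses no future coefficients and has no tuning parameter.

**Lemma 3.2.** *For every $S\ge1$ there are $\theta\ge1$ and $C_2$, depending only on $S$, $d$, and the bounds on $A_i$ and $\rho_i$, such that $\Psi(P)=\max_{1\le k\le d}\theta^k\omega_k(P)^{1/k}$ satisfies, along (9),*
$$\Psi(P_{i+S})\le\max\Big\{\frac14,\ 18\max_k\xi_k(i+S,i)\Big\}\Psi(P_i)+C_2. \tag{10}$$

**Proof.** Write $P=P_i$, $P'=P_{i+S}$, $\ell=\mu_1(P')$, and $R=\sum_{t=i}^{i+S-1}r_t$. Since $\mu_1(P_{t+1})\le(1+\|A_t\|^2)\mu_1(P_t)$, we have $\|H_t\|^2\le C/\ell$ throughout the window.

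The recursion in (9) is the Kalman recursion for the sensors $H_t$. We may therefore compute $P'$ in a Gaussian model with $x\sim\mathcal N(0,P)$, observations $y=\mathcal Ox+\mathcal Tw+V$, and terminal state $\Phi x+\mathcal Gw$. Here $w,V$ are standard Gaussian and the input matrices are identities. For some $C_1\ge1$ depending only on $S$, $d$, and the bounds,
$$\|\mathcal O\|^2\le C_1/\ell,\qquad \|\mathcal T\|_F^2\le C_1/\ell,\qquad 2\|\mathcal G\|^2\le C_1 .$$
Let $\Sigma$ be the covariance of $x$ given $y$. Then
$$\det\Sigma\overset{(a)}\le\mathrm e^{-2R+C_1/\ell}\det P,\qquad
\Sigma^{-1}\overset{(b)}\preceq P^{-1}+\frac{C_1}{\ell}I,\qquad
P'\overset{(c)}\preceq2\Phi\Sigma\Phi^\top+C_1I. \tag{11}$$
For (a), use $I(x,w;y)=R$ and $I(w;y|x)\le\frac12\|\mathcal T\|_F^2$. For (b), use $\Sigma^{-1}=P^{-1}+\mathcal O^\top(I+\mathcal T\mathcal T^\top)^{-1}\mathcal O$. For (c), estimate the terminal state by $\Phi\,\mathbb E[x|y]$.

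Choose $\theta=4dC_1$, and let $k$ attain the maximum in $\Psi(P')$. In particular, $\Psi(P')\le\theta^k\ell$. There are three cases.

*Case 1: $k<d$ and $\ell\le dC_1\mu_{k+1}(P)$.* Since $\Psi(P)\ge\theta^{k+1}\mu_{k+1}(P)$, we obtain $\Psi(P')\le\Psi(P)/4$.

*Case 2: $\mu_k(P')\le2C_1$.* Maximality gives $\theta^k\omega_k(P')^{1/k}\ge\theta\ell$, while $\omega_k(P')\le\ell^{k-1}\mu_k(P')$. Hence $\ell\le\theta^{k(k-1)}\mu_k(P')$, and $\Psi(P')\le2C_1\theta^{d^2}=:C_2$.

*Case 3: neither case holds.* By (11b), $\mu_j(\Sigma)\ge\mu_j(P)/(1+1/d)$ for every $j>k$. Also $C_1/\ell\le1/2$. Dividing (11a) by $\prod_{j>k}\mu_j(\Sigma)$ gives
$$\omega_k(\Sigma)\le\mathrm e^{3/2}\,\mathrm e^{-2R}\,\omega_k(P).$$
For $j\le k$, we have $C_1\le\mu_j(P')/2$, so (11c) implies $\mu_j(P')\le4\mu_j(\Phi\Sigma\Phi^\top)$. Therefore
$$\omega_k(P')^{1/k}\le4\big[\omega_k(\Phi)^2\omega_k(\Sigma)\big]^{1/k}\le18\,\xi_k(i+S,i)\,\omega_k(P)^{1/k}.$$
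Multiplication by $\theta^k$ completes the proof. ∎

The weights $\theta^k$ select a leading group of error directions. Unless $\Psi$ is already bounded or has contracted, almost all the capacity of the window is spent on that group. The upper and lower estimates thus involve the same numbers $\xi_k$, which leads to the main result.

**Theorem 3.3.** *Let (A1) and (A3) hold, and let $\rho_i\ge0$ be bounded. The following statements are equivalent.*

(i) *Some scheme with $\mathbb EZ_i^2\le\rho_i$ for all $i$ tracks the plant (6).*

(ii) *There is $S\ge1$ such that, for $k=1,\dots,d$,*
$$\sup_i\Big\{\sum_{j=1}^k\log\mu_j(\Phi(i+S,i))-\frac12\sum_{t=i}^{i+S-1}\log(1+\rho_t)\Big\}<0. \tag{12}$$

(iii) *The principal-component scheme (9) tracks the plant.*

*If $A_i+B_iK_i$ is UES for some bounded $K_i$, these statements are also equivalent to mean-square stabilizability under the power limits $\rho_i$.*

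**Proof.** Suppose (i) holds. By Lemma 3.1, $\sum_{m\le n}\xi_k(n,m)\le C$ for all $n,k$. Submultiplicativity gives
$$(S+1)\,\xi_k(i+S,i)\le\sum_{l=i}^{i+S}\xi_k(i+S,l)\,\xi_k(l,i)\le C^2 .$$
Taking $S$ large proves (ii).

Suppose (ii) holds. Replace $S$ by a multiple for which $\xi_k(i+S,i)\le1/72$ for all $i,k$. Then (10) becomes $\Psi(P_{i+S})\le\Psi(P_i)/4+C_2$. Since $\mu_1(P)\le\Psi(P)$, the covariances are bounded, which proves (iii).

Clearly (iii) implies (i). The last assertion follows by taking $U_i=K_i\hat X_i$ in (9). ∎

Condition (12) says that each discounted system $(1+\rho_i)^{-1/2}\wedge^kA_i$ is UES. For an LTI plant at constant power, with eigenvalues ordered by decreasing modulus, it reduces to $|\lambda_1\cdots\lambda_k|^2<1+\rho$ for all $k$, in agreement with [5], [16]. For tracking, neither nonlinear coding nor advance knowledge of the coefficients enlarges the set of feasible power profiles.

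### B. Minimum Information Rate and Power

**Theorem 3.4.** *Under (A1) and (A3), the following infima over all tracking schemes hold:*
$$\inf\bar I(E;D)=\mathscr B,\qquad \inf\langle\mathbb EZ_i^2\rangle=\mathscr P,\qquad \inf\sup_i\mathbb EZ_i^2=\mathrm e^{2\mathscr B_\infty}-1 .$$
*One family of linear schemes, which uses no future coefficients, approaches all three.*

**Proof.** For a tracking scheme, apply Lemma 3.1 with $r_i=\iota_i$. Each $\xi_k(i+T,i)$ is bounded, so $g(\Phi(i+T,i))\le\sum_{t=i}^{i+T-1}\iota_t+C$. The three lower bounds follow from Lemma 2.2(c) and $\mathrm e^{2\iota_i}-1\le\mathbb EZ_i^2$.

For the converse direction, fix $S$ and $\delta>0$, and use (9) with
$$r_i=b_S(i-S)+\delta,\qquad \rho_i=\mathrm e^{2r_i}-1, \tag{13}$$
where $b_S(i)=0$ for $i<0$. Lemma 2.2(a) gives
$$g(\Phi(n,m))-\sum_{i=m}^{n-1}r_i\le3S\bar g-\delta(n-m).$$
Thus (12) holds for a sufficiently long window, and the scheme tracks. Since $\iota_i\le r_i$, letting $\delta\to0$ and $S\to\infty$ proves the three equalities. ∎

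Jensen's inequality gives $\mathscr P\ge\mathrm e^{2\mathscr B}-1$, with equality for LTI plants. Example 4.2 shows that the inequality can be strict. An average power whose Shannon capacity exceeds $\mathscr B$ therefore need not suffice for an LTV plant.

### C. Markov Plants and Fading Channels

Lemmas 3.1 and 3.2 hold for each coefficient sequence, so they can be averaged. Let $\zeta_i$ be a stationary irreducible Markov chain on a finite set, with transition matrix $Q$, independent of the noises. Let $A_i$, $B_i$, and $\rho_i$ be functions of $\zeta_i$. Both ends know $\zeta_0^i$ at time $i$, and the power constraint is $\mathbb E[Z_i^2\,|\,\zeta]\le\rho_i$. Put
$$a_k(n)=\max_z\mathbb E[\xi_k(n,0)\,|\,\zeta_0=z],\qquad \beta_k=\lim_na_k(n)^{1/n}.$$
The Markov property makes $a_k$ submultiplicative, so the limit exists and equals $\inf_na_k(n)^{1/n}$.

**Theorem 3.5.** *In this setting and under (A3), tracking is possible if and only if $\beta_k<1$ for $k=1,\dots,d$. In that case, scheme (9) tracks the plant.*

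*If $A_i=A$ is constant, with $|\lambda_1|\ge\cdots\ge|\lambda_d|$, the condition becomes*
$$|\lambda_1\cdots\lambda_k|^{2/k}\ \operatorname{spr}\Big(\operatorname{diag}\big[(1+\rho(z))^{-1/k}\big]\,Q\Big)<1,\qquad k=1,\dots,d, \tag{14}$$
*where $\operatorname{spr}$ denotes the spectral radius.*

**Proof.** Apply (8) conditionally on $\zeta$ and take expectations. By stationarity, tracking implies $\sum_n\mathbb E\,\xi_k(n,0)<\infty$. Every state of the chain has positive probability, so $a_k(n)\to0$. Hence $\beta_k<1$.

Conversely, choose $S$ such that $18\sum_ka_k(S)\le1/4$. Since $P_i$ is determined by $\zeta_0^{i-1}$, inequality (10) gives
$$\mathbb E\Psi(P_{i+S})\le\tfrac12\mathbb E\Psi(P_i)+C_2 .$$
Thus $\mathbb E\operatorname{tr}P_i$ is bounded.

For constant $A$, Gelfand's formula gives the first factor in (14). The expected products $\prod_{i<n}(1+\rho_i)^{-1/k}$ are the row sums of the $n$th power of the matrix in (14), which gives the second factor. ∎

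For independent fading, (14) reads $|\lambda_1\cdots\lambda_k|^{2/k}\,\mathbb E(1+\rho_0)^{-1/k}<1$. Conditions of this form appear as necessary conditions in [17], [18]. Theorem 3.5 shows that, for the Gaussian channel considered here, they are also sufficient in every dimension.

### D. Sensitivity Trade-off in LTV Loops

Consider the loop studied in [8],
$$X_{i+1}=A_iX_i+B_iE_i,\qquad E_i=G_iX_i+W_i\in\mathbb R^s, \tag{15}$$
where $X_i$ collects the plant and controller states. Let $\mathcal S_n$ be the sensitivity matrix that maps $W_0^{n-1}$ to $E_0^{n-1}$ when $X_0=0$.

**Theorem 3.6.** *If (A1) holds and $A_i+B_iG_i$ is UES, then*
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac1{2n}\log\det\big(\mathcal S_n\mathcal S_n^\top+\varepsilon^2I\big)=\mathscr B. \tag{16}$$

**Proof.** Let $\mathcal T$ be the input-output matrix of (3) on $[0,n)$, with $H_i=G_i$. Assumption (A2) holds with $K_i=G_i$ and $L_i=B_i$. We have $\mathcal S_n=(I-\mathcal T)^{-1}$, and $\det\mathcal S_n=1$ because $\mathcal T$ is strictly lower triangular. Hence
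$$\tfrac12\log\det(\mathcal S_n\mathcal S_n^\top+\varepsilon^2I)=\sum_jf\big(\mu_j(I-\mathcal T)\big),\qquad f(t)=\tfrac12\log(1+\varepsilon^2t^2).$$
Since $|f'|\le\varepsilon/2$ and $|\mu_j(I-\mathcal T)-\mu_j(\mathcal T)|\le1$, this sum differs from $\sum_jf(\mu_j(\mathcal T))$ by at most $ns\varepsilon/2$. The latter sum is the total information of (3) with $X_0=0$. Theorem 2.4 completes the proof. ∎

The regularization in (16) is needed because $\det\mathcal S_n=1$. For an LTI loop with sensitivity function $S$, the singular-value form of Szegő's theorem [24] identifies the left side with $\frac1{2\pi}\int_{-\pi}^{\pi}\log|\det S(\mathrm e^{j\vartheta})|\,d\vartheta$. Thus (16) extends Bode's formula. For a fixed open-loop realization $A_i$, every uniformly stabilizing gain gives the same value, so attenuation of some disturbance directions must be balanced by amplification of others.

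## IV. Discrete-Time Filtering Limits

### A. Information Rate Under Vanishing Process Noise

The limit in Theorem 2.4 does not depend on the noises being Gaussian.

**Theorem 4.1.** *Consider (3) under (A1) and (A2). Let $X_0$ have finite second moments, let the scalar entries of all $W_i$ be i.i.d., and let the vectors $V_i$ be i.i.d. Assume that these sources are independent and that both noise laws have mean zero, finite variance, and finite differential entropy. Then $\bar I_\varepsilon\ge\mathscr B$ for every $\varepsilon\in(0,1]$, and*
$$\lim_{\varepsilon\to0}\bar I(Y;W,X_0)=\mathscr B .$$

**Proof.** After rescaling $B_i$, we may assume that the entries of $W_i$ have unit variance. Put $\iota_i=h(Y_i|Y_0^{i-1})-h(V_i)\ge0$. Conditioning on the initial state of a window gives
$$\sum_{t=i}^{i+T-1}\iota_t\ge I(w;\varepsilon\mathcal Tw+V).$$
Let $k$ count the indices $j\le d$ with $\varepsilon\mu_j(\mathcal T)\ge1$. Let $w'$ consist of the components of $w$ along the first $k$ right singular vectors of $\mathcal T$.

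The Zamir–Feder inequality [25] states that an orthonormal $k$-dimensional projection of i.i.d. scalars has entropy at least $k$ times the entropy of one scalar. Hence $h(w')\ge-C$. The $j$th component of $w'$ can be estimated linearly from $\varepsilon\mathcal Tw+V$ with mean-square error at most $C/(\varepsilon\mu_j(\mathcal T))^2$. Consequently,
$$I(w;\varepsilon\mathcal Tw+V)\ge\sum_{j\le d}\log^+\!\big(\varepsilon\mu_j(\mathcal T)\big)-C .$$
Inequality (5) and Lemma 2.2(c) give $\bar I_\varepsilon\ge\mathscr B$.

For the upper bound, let $\tilde Y_i=\varepsilon^{-1/2}X_i+\tilde V_i$, with independent standard Gaussian $\tilde V_i$, and let $M=(X_0,W)$. Then
$$I(M;Y_0^{n-1})\le I(M;\tilde Y_0^{n-1})+\sum_{i<n}\big[h(V_i-\sqrt\varepsilon H_i\tilde V_i)-h(V_i)\big],$$
because $Y_i-\sqrt\varepsilon H_i\tilde Y_i=V_i-\sqrt\varepsilon H_i\tilde V_i$.

By (2), the first term is at most its value for a Gaussian system (3) with sensor $I$ and noise level $\sqrt\varepsilon$. Its rate tends to $\mathscr B$ by Theorem 2.4. Each bracket is at most $h(V_0+C\sqrt\varepsilon\,V')-h(V_0)$, where $V'$ is an independent standard Gaussian vector. This difference tends to zero, since entropy is upper semicontinuous under weak convergence with convergence of second moments. ∎

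The limit depends neither on the sensor, nor on the noise input matrix, nor on the noise laws. It can differ from the rate obtained by first setting the process noise to zero.

**Example 4.2.** Let $d=1$ and $B_i=H_i=1$. For $j=1,2,\dots$ in turn, let $A_i$ equal $2$ for $j$ steps and then $1/8$ for $j$ steps. Assumption (A2) holds with $K_i=L_i=-A_i$, and
$$\log\Phi(n,0)=-n\log2+O(\sqrt n).$$
The Lyapunov exponent therefore exists as a limit and equals $-\log2$. With Gaussian noises and $\varepsilon=0$, the information $I(X_0;Y_0^n)$ is bounded, so $\bar I(Y;X_0)=0$.

For fixed $T$, however, the windows contained in an expanding run have density $1/2$, as do those contained in a contracting run. Hence
$$\mathscr B=\tfrac12\log2,\qquad \mathscr P=\tfrac32,\qquad \mathrm e^{2\mathscr B_\infty}-1=3 .$$
In particular, $\lim_{\varepsilon\to0}\bar I(Y;W,X_0)>\bar I(Y;X_0)$, contrary to the general assertion in [8, Theorem 4.4]. Also, $\mathscr P>\mathrm e^{2\mathscr B}-1=1$.

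The value obtained in [8, Proposition 4.7] under a dichotomy is unaffected. It is recovered by Remark 2.3.

### B. Lowest Achievable Prediction Error

Return to Gaussian noises, and let $\operatorname{pmmse}(Z_i)=\operatorname{tr}(H_iP_iH_i^\top)$ be the one-step prediction minimum mean-square error.

**Theorem 4.3.** *Consider the Gaussian system (3) under (A1) and (A2), and put $c_s(r)=s(\mathrm e^{2r/s}-1)$. For every $\varepsilon\in(0,1]$,*
$$\langle\operatorname{pmmse}(Z_i)\rangle\ge\mathscr B_{c_s}\ge2\mathscr B .$$
*For $s=1$, the first bound is sharp:*
$$\inf_{H}\ \lim_{\varepsilon\to0}\langle\operatorname{pmmse}(Z_i)\rangle=\mathscr P,$$
*where the infimum is over bounded scalar sensors satisfying (A2).*

**Proof.** The arithmetic–geometric mean inequality gives $\operatorname{pmmse}(Z_i)\ge c_s(\iota_i)$. The first bound follows from (4) and Lemma 2.2(c), and the second from $c_s(r)\ge2r$. The limit in $\varepsilon$ exists because the Riccati recursion is monotone in the noise covariance.

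For sharpness, take the sensors $H_i$ and covariances $\bar P_i$ generated by (9) with the powers (13). By Theorem 3.3, $I\preceq\bar P_i\preceq CI$. With $L_i=-A_i\bar P_iH_i^\top/(1+\rho_i)$,
$$\bar P_{i+1}=(A_i+L_iH_i)\bar P_i(A_i+L_iH_i)^\top+L_iL_i^\top+I .$$
This Lyapunov identity shows that $A_i+L_iH_i$ is UES, so the sensor is admissible.

Apply the observer with gain $L_i$ to (3). When $\varepsilon\sup_i\|B_i\|\le1$, its error covariance is at most $\bar P_i$ plus an exponentially decaying initial term. Therefore $\langle\operatorname{pmmse}(Z_i)\rangle\le\langle\rho_i\rangle$. The right side approaches $\mathscr P$ as $\delta\to0$ and $S\to\infty$. ∎

The lowest prediction error attainable with a scalar sensor thus equals the lowest average channel power in Theorem 3.4. In Example 4.2 it is $3/2$, although the free motion of the plant decays exponentially.

## V. Conclusion and Discussion

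We determined control and filtering limits of bounded LTV plants without a dichotomy. For a scalar Gaussian feedback channel and nondegenerate disturbances, the feasible power profiles are described exactly by $d$ inequalities on exterior powers, and the principal-component scheme tracks under all of them. The averaged growth rate $\mathscr B$ replaces the sum over unstable poles in the minimum information rate, in the sensitivity conservation law, and in the vanishing-noise filtering limit. It agrees with the earlier formulas under a dichotomy or ergodicity, but it is not determined by the Lyapunov exponents in general.

The proofs use the linearity of the plant, and the tracking results also use a scalar channel with noiseless feedback. Extensions to parallel channels, to channels without feedback, and to coefficients unknown at the receiver are not addressed here.
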